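# Stable Models and Small Contradictions in Extended Fuzzy Logic Programs via Non-Expansive Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program with strong and weak negation can lack stable models because of a contradiction or because of a cycle through negation. Paraconsistency removes the first obstacle, and a continuum of truth values often removes the second. We study the paraconsistent semantics of Kettmann, Strass, Heyninck and Spaans for continuous connectives on $[0,1]$. We ask when every program has a stable model, and when a small change to the constants of a consistent program can cause only small contradictions in the well-founded fixpoint. The second property always forces weak negation to be an involution. For *irreducible* families of connectives, which include all families offering Łukasiewicz rule weights and the arithmetic mean, we answer both questions completely. Stable models always exist iff weak negation is continuous and some rescaling of the truth values makes all connectives non-expansive. Contradictions stay small iff strong negation is continuous and some such rescaling also turns weak negation into $1-x$.

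## 1 Introduction

Extended logic programs combine negation as failure with strong negation [6]. Their answer sets must be consistent, so a single contradiction can deprive a program of any useful meaning. Paraconsistent well-founded and stable model semantics [15,16] were introduced to prevent this. They do not help with the rule $p\gets{\sim}p$, which has no stable model although no contradiction is involved. Fuzzy truth values do help: with ${\sim}x=1-x$, the rule has the stable model $p\mapsto 1/2$. More generally, normal programs over a continuous t-norm and a continuous negation always have stable models [12].

Kettmann et al. [8] recently combined the two ideas within approximation fixpoint theory. Their semantics admits arbitrary monotone connectives. Unlike its predecessor for normal programs [7], it also admits negations that are not involutions. This raises two questions about the choice of connectives and negations. First, when does the combination give *every* program a stable model? Second, contradictions now come in degrees, so when does a nearly consistent program have only *small* contradictions? We call a language *total* if it has the first property and *gradual* if it has the second. To our knowledge, only sufficient conditions for totality are known, and graduality has not been studied.

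We consider continuous connectives on $[0,1]$ and prove the following.

- If all real constants are allowed, a family of connectives is total for all continuous negations iff it satisfies a local condition on finite sets of truth values (Theorem 1).
- For an irreducible family, totality holds iff weak negation is continuous and all connectives become non-expansive after rescaling $[0,1]$ to some $[0,M]$ with $M\le\infty$. Otherwise some program with at most three rules has no stable model (Theorem 2).
- No language with a non-involutive weak negation is gradual, whatever its connectives (Theorem 3).
- For an irreducible family, graduality holds iff strong negation is continuous and one rescaling makes all connectives non-expansive and turns weak negation into $1-x$ (Theorem 4).

Irreducibility says that a difference between two truth values can be moved to any threshold below $1$. The main work is in the necessity parts of Theorems 2 and 4, where we have to build a distance on truth values from a qualitative assumption about programs.

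Section 2 recalls the semantics, and Section 3 defines the two properties. Section 4 constructs the rescaling. Sections 5 and 6 contain the characterizations, which Section 7 applies to common connectives. We close with related work and open cases.

## 2 Background

### 2.1 Approximation Fixpoint Theory

A symmetric approximator [4] on a complete lattice is given by a map $T(J,I)$ that is monotone in $J$ and antimonotone in $I$. Put $\Gamma(I):=\mathit{lfp}(T(\cdot,I))$. An element $I$ is *stable* iff $I=\Gamma(I)$.

The *well-founded fixpoint* $(L,U)$ is the least precise fixpoint of $(L,U)\mapsto(\Gamma(U),\Gamma(L))$. It is reached by transfinite iteration from $(\mathbf 0,\mathbf 1)$, taking suprema of lower bounds and infima of upper bounds at limit stages. It satisfies

$$L=T(L,U),\qquad U=T(U,L),\qquad L\le I\le U\ \text{ for all stable } I. \tag{1}$$

### 2.2 Extended Fuzzy Logic Programs

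We use the definitions of [8] with truth values in $[0,1]$. Constants come from a fixed dense set $V'\subseteq[0,1]$ containing $0$ and $1$, for instance the rationals. A *negator* is an antimonotone map on $[0,1]$ that exchanges $0$ and $1$. A *language* consists of a family $\mathcal F$ of monotone connectives $f\colon[0,1]^m\to[0,1]$, a weak negator ${\sim}$, and a strong negator $\dot\neg$. **All connectives in this paper are continuous.** The negators need not be.

A *literal* $\ell$ is an atom $p$ or its strong negation $\neg p$. A *body* is built with connectives from constants, literals, and expressions ${\sim}\ell$. A *program* is a finite set of rules $\ell\gets\mathcal B$ with $\mathcal B$ a body. An *interpretation* $I$ assigns a value to each literal over the atoms of the program, and interpretations are ordered pointwise. It is *consistent* iff $I(p)\le\dot\neg I(\neg p)$ for all atoms $p$.

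To evaluate a body under a pair $(J,I)$, read $\ell$ as $J(\ell)$ and ${\sim}\ell$ as ${\sim}I(\ell)$. Then $T(J,I)(\ell)$ is the largest value of a body of a rule for $\ell$, or $0$ if there is none. The *stable models* and the well-founded fixpoint of the program are those of $T$. Stable models need not be consistent. For a ${\sim}$-free program, $\Gamma$ is constant, and its value is the least model.

We write $x\otimes y=\max(0,x+y-1)$ and $x\oplus y=\min(1,x+y)$. The *mean* is $(x+y)/2$. The *Łukasiewicz weights* are the unary connectives $x\mapsto x\otimes c$ with $c\in V'$. The *standard* negator is $1-x$.

## 3 Total and Gradual Languages

A *template* is a program in which placeholders may occur where constants can. Filling the $k$ placeholders of a template $P$ with $\mathbf c\in(V')^k$ gives the program $P[\mathbf c]$.

**Definition 1.** The *degree of inconsistency* of a program $P$ with well-founded fixpoint $(L,U)$ is

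$$\mathrm{inc}(P):=\max_p\,\max\bigl(0,\;L(p)-\dot\neg L(\neg p)\bigr).$$

A language is *total* iff each of its programs has a stable model. It is *gradual* iff for every template $P$ and every $\varepsilon>0$ there is a $\delta>0$ such that, for all $\mathbf c,\mathbf c'$,

$$\mathrm{inc}(P[\mathbf c])=0\ \text{ and }\ \|\mathbf c-\mathbf c'\|_\infty\le\delta\quad\text{imply}\quad\mathrm{inc}(P[\mathbf c'])\le\varepsilon .$$

Thus $\mathrm{inc}(P)=0$ iff $L$ is consistent. We require one $\delta$ for all $\mathbf c$ so that jumps at irrational thresholds count even when constants are rational. Both properties can fail for familiar connectives.

*Example 1.* With standard negation, $p\gets p\oplus{\sim}p$ has no stable model. If $I(p)<1$ then $\Gamma(I)(p)=1$, and if $I(p)=1$ then $\Gamma(I)(p)=0$. The use of recursion through $\oplus$ to force crisp values is well known in fuzzy answer set programming [1,2].

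Now let $\dot\neg$ be standard and let ${\sim}$ be Gödel negation, so ${\sim}x=0$ for $x>0$. Consider

$$p\gets\tfrac12,\quad\neg p\gets c,\quad r\gets p\otimes\neg p,\quad s\gets{\sim}r,\quad q\gets{\sim}s,\quad\neg q\gets1 .$$

The degree of inconsistency is $0$ for $c=1/2$. For every $c>1/2$, the slight contradiction about $p$ causes a contradiction of degree $1$ about $q$.

Our analysis uses the unary functions that bodies can express.

**Definition 2.** A *polynomial* of $\mathcal F$ is a function on $[0,1]$ built from one variable, constants in $V'$, and connectives in $\mathcal F$. It *spreads* $a<b$ *over* $c\in[0,1)$ iff, calling it $t$,

$$t(b)>c,\qquad\text{and}\qquad t(a)<c\ \text{ or }\ t(a)=0 .$$

The family $\mathcal F$ is *irreducible* iff every pair $a<b$ in $[0,1]$ is spread over every $c\in[0,1)$ by some polynomial. A function $t$ is a *booster* iff $t(0)=0$ and $t(x)>x$ for some $x$.

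Polynomials are monotone, continuous, and closed under composition. Spreading means that $[t(a),t(b)]$ is a neighbourhood of $c$ in $[0,1]$.

*Example 2.* A family is irreducible if it contains the mean and either $\otimes$ or all Łukasiewicz weights. Given $a<b$ and $c<1$, iterate $x\mapsto(x+1)/2$ until the images $a'<b'$ of $a,b$ exceed $c$. Then apply a weight that subtracts an amount strictly between $a'-c$ and $b'-c$.

**Definition 3.** A *scale* is an increasing homeomorphism $\varphi\colon[0,1]\to[0,M]$ with $0<M\le\infty$. A connective $f$ is *$\varphi$-non-expansive* iff for all real $r\ge0$,

$$\varphi(y_i)\le\varphi(x_i)+r\ \text{ for all } i\quad\text{implies}\quad\varphi(f(\mathbf y))\le\varphi(f(\mathbf x))+r .$$

For $M<\infty$, this says that $f$, transported along $\varphi$, is $1$-Lipschitz for the maximum norm. The *translations* of a scale are the continuous maps

$$\tau_r(x):=\varphi^{-1}\bigl(\min(M,\varphi(x)+r)\bigr).$$

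Applying maps to tuples componentwise, $f$ is $\varphi$-non-expansive iff $f(\tau_r(\mathbf x))\le\tau_r(f(\mathbf x))$ for all $r$ and $\mathbf x$.

## 4 Constructing a Scale

In this section, we show that an irreducible family without boosters is non-expansive for some scale. We first find maps that behave like short translations. We then measure distances by counting how often such a map must be applied, an idea from the proof of Hölder's theorem on Archimedean groups (see [13]).

**Definition 4.** A *shift* for $\mathcal F$ is a monotone map $s\colon[0,1]\to[0,1]$ with $s(x)\ge x$ for all $x$, and with $f(s(\mathbf x))\le s(f(\mathbf x))$ for all $f\in\mathcal F$ and all $\mathbf x$. A sequence $(s_n)$ of shifts is *fine* iff

1. $\lim_n s_n(x)=x$ for every $x$, and
2. $\lim_k s_n^k(0)=1$ for every $n$.

Shifts are closed under composition. By induction on polynomials, $t(s(x))\le s(t(x))$ for every shift $s$ and polynomial $t$.

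**Lemma 1.** *If $\mathcal F$ is irreducible and none of its polynomials is a booster, then $\mathcal F$ has a fine sequence of shifts.*

*Proof.* For $0<\delta\le1$, define

$$\sigma_\delta(x):=\sup\{t(\delta)\mid t\text{ is a polynomial with }t(0)\le x\}.$$

This map is monotone. Constant polynomials and density of $V'$ give $\sigma_\delta(x)\ge x$.

Let $f\in\mathcal F$, and let $t_1,\dots,t_m$ be polynomials with $t_i(0)\le x_i$. The polynomial $t=f(t_1,\dots,t_m)$ has $t(0)\le f(\mathbf x)$, so

$$f(t_1(\delta),\dots,t_m(\delta))\le\sigma_\delta(f(\mathbf x)).$$

Taking suprema and using continuity of $f$ shows that $\sigma_\delta$ is a shift.

Since there is no booster, $\sigma_\delta(0)\le\delta$. Given $x<y$, let $u$ spread $x<y$ over $0$, so that $u(x)=0<u(y)$. For $\delta<u(y)$ we obtain

$$u(\sigma_\delta(x))\le\sigma_\delta(u(x))=\sigma_\delta(0)\le\delta<u(y),$$

whence $\sigma_\delta(x)<y$. Thus $\sigma_\delta(x)\to x$ as $\delta\to0$.

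Finally, the values $z_k:=\sigma_\delta^k(0)$ increase to a limit $z$. If $z<1$, let $t$ spread $0<\delta$ over $z$. Then $t(0)\le z_k$ for some $k$, and so $z_{k+1}\ge t(\delta)>z$, which is impossible. Hence $(\sigma_{1/n})$ is fine. ∎

The second part of the next lemma will be needed for weak negation.

**Lemma 2.** *Let $\mathcal F$ be irreducible, with a fine sequence $(s_n)$ of shifts.*

*(a) There is a scale $\varphi$ for which all $f\in\mathcal F$ are non-expansive.*

*(b) Suppose also that ${\sim}$ is an involution and that $y\le s_n(x)$ always implies ${\sim}x\le s_n({\sim}y)$. Then $\varphi$ can be chosen with $M=1$ and $\varphi({\sim}x)=1-\varphi(x)$.*

*Proof.* **Counting steps.** For $x<1$, let $N_n(x)$ be the least $k\ge0$ with $x\le s_n^k(0)$. This function is finite and monotone, and $N_n(0)=0$. For $x,y<1$ and integers $k\ge0$,

$$y\le s_n^k(x)\implies N_n(y)\le N_n(x)+k\implies y\le s_n^{k+1}(x). \tag{2}$$

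The first implication follows from $x\le s_n^{N_n(x)}(0)$. The second is immediate for $x=0$, and otherwise follows from $s_n^{N_n(x)-1}(0)<x$.

Let $a<b<1$, let $t$ be a polynomial, and let $w\le w'<1$ lie in $[t(a),t(b)]$. With $k=N_n(b)-N_n(a)$, we have $b\le s_n^{k+1}(a)$ by (2), and hence

$$w'\le t(b)\le s_n^{k+1}(t(a))\le s_n^{k+1}(w).$$

Using (2) again,

$$N_n(w')-N_n(w)\le N_n(b)-N_n(a)+1. \tag{3}$$

Fix also $z\in(0,1)$. By irreducibility, every point of $[0,z]$ has a neighbourhood of the form $[t(a),t(b)]$. By compactness, $[0,z]$ can be cut into finitely many intervals, each lying in such a neighbourhood. Their number $K=K(a,b,z)$ does not depend on $n$. Summing (3) gives

$$N_n(z)\le K\,\bigl(N_n(b)-N_n(a)+1\bigr). \tag{4}$$

**Passing to the limit.** Put $m_n:=N_n(1/2)\ge1$. Given $k$, choose $0=x_0<\dots<x_k<1/2$. For large $n$ we have $s_n(x_j)\le x_{j+1}$ for all $j<k$, and thus $m_n>k$. So $m_n\to\infty$.

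By (4) with $a=0$ and $b=1/2$, the monotone functions $N_n/m_n$ are pointwise bounded on $[0,1)$. By Helly's selection theorem, a subsequence converges pointwise, and we pass to this subsequence. The limit $\varphi$ is monotone, with $\varphi(0)=0$ and $\varphi(1/2)=1$.

Taking $z=1/2$ in (4) gives $1\le K(\varphi(b)-\varphi(a))$. Hence $\varphi$ is strictly increasing.

Next, given $j\ge1$, cut $[0,1/2]$ into $j$ intervals. One of them, say $[a,b]$, has $\varphi(b)-\varphi(a)\le1/j$. By irreducibility and (3), every $c<1$ has a neighbourhood in $[0,1)$ on which $\varphi$ varies by at most $1/j$. So $\varphi$ is continuous. Setting $\varphi(1):=M:=\sup_{x<1}\varphi(x)$ makes it a scale.

**Non-expansiveness.** Let $f\in\mathcal F$ and $\mathbf x,\mathbf y\in[0,1)^m$ with $\mathbf y\le\tau_r(\mathbf x)$. We claim that $f(\mathbf y)\le\tau_r(f(\mathbf x))$, and may assume $f(\mathbf x)<1$. Let $k_n$ be the maximum of $0$ and the numbers $N_n(y_i)-N_n(x_i)$. Then $\lim k_n/m_n\le r$. For every $w<1$ with $w\le f(\mathbf y)$, (2) yields

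$$w\le f\bigl(s_n^{k_n+1}(\mathbf x)\bigr)\le s_n^{k_n+1}(f(\mathbf x)),\qquad\text{so}\qquad N_n(w)\le N_n(f(\mathbf x))+k_n+1 .$$

In the limit, $\varphi(w)\le\varphi(f(\mathbf x))+r$, which proves the claim. Letting $\mathbf y$ increase to $\tau_r(\mathbf x)$ gives $f(\tau_r(\mathbf x))\le\tau_r(f(\mathbf x))$ on $[0,1)^m$. By continuity, this holds on $[0,1]^m$, proving (a).

**Symmetry.** Under the assumptions of (b), the map ${\sim}$ is a decreasing homeomorphism. By induction on $k$, $y\le s_n^k(x)$ implies ${\sim}x\le s_n^k({\sim}y)$. For $0<x<y<1$, (2) therefore gives

$$N_n({\sim}x)-N_n({\sim}y)\le N_n(y)-N_n(x)+1 .$$

Hence $\varphi({\sim}x)-\varphi({\sim}y)\le\varphi(y)-\varphi(x)$. Applying this to ${\sim}y<{\sim}x$ gives the reverse inequality. So $\varphi(x)+\varphi({\sim}x)$ is a finite constant on $(0,1)$. Letting $x\to0$ shows that the constant is $M$, and $\varphi/M$ is the required scale. ∎

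## 5 Characterizations: Existence of Stable Models

### 5.1 Arbitrary Families of Continuous Connectives

We begin with a criterion that does not need irreducibility. It uses a local version of shifts.

**Definition 5.** A family $\mathcal F$ has *slack* iff for all finite $\mathcal F_0\subseteq\mathcal F$, finite $A\subseteq[0,1]$, and $\varepsilon>0$, there is a map $s\colon A\to[0,1]$ such that

1. $a\le s(a)\le a+\varepsilon$, with $a<s(a)$ whenever $a<1$, and
2. $f(a_1,\dots,a_m)\le a_0$ implies $f(s(a_1),\dots,s(a_m))\le s(a_0)$, for all $f\in\mathcal F_0$ and $a_0,\dots,a_m\in A$.

**Theorem 1.** *Let $V'=[0,1]$. For any family $\mathcal F$ of continuous connectives, the following are equivalent.*

1. *Every language with connectives $\mathcal F$ and a continuous weak negator is total.*
2. *For every ${\sim}$-free template $Q$ over $\mathcal F$, the least model $\mu(\mathbf c)$ of $Q[\mathbf c]$ is continuous in $\mathbf c$.*
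3. *$\mathcal F$ has slack.*

*Proof.* **(2)⇒(1).** Replace each expression ${\sim}\ell$ of a program by a placeholder. For the resulting template, $\Gamma(I)=\mu({\sim}I)$. Thus $\Gamma$ is a continuous self-map of a cube, and it has a fixpoint by Brouwer's theorem.

**(1)⇒(2).** A monotone function that is continuous in each variable separately is continuous. Indeed, raising and lowering one coordinate at a time produces a box neighbourhood on which the function varies as little as we wish. So if (2) fails, we can fix all placeholders but one and obtain a discontinuous monotone function $g(c)=\mu(c)(\ell)$.

There are then $a<b$ with $g(0)\le a$ and $g(1)\ge b$ such that $g$ takes no value in $(a,b)$. Choose a continuous negator that equals $1$ on $[0,a]$ and $0$ on $[b,1]$, and fill the placeholder with ${\sim}\ell$. In a stable model, the value $x$ of $\ell$ satisfies $x=g({\sim}x)$, so $x\notin(a,b)$. But $x\le a$ gives $x=g(1)\ge b$, and $x\ge b$ gives $x=g(0)\le a$.

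**(2)⇒(3).** For each $a\in A$, take an atom $p_a$ and a rule $p_a\gets c_a$ with a placeholder $c_a$. Add $p_{a_0}\gets f(p_{a_1},\dots,p_{a_m})$ whenever $f\in\mathcal F_0$ and $f(a_1,\dots,a_m)\le a_0$. For $c_a=a$, the least model is $p_a\mapsto a$. For $c_a=\min(1,a+\delta)$ with $\delta>0$ small, $s(a):=\mu(\mathbf c)(p_a)$ is as required.

**(3)⇒(2).** The consequence operator of $Q[\mathbf c]$ is jointly continuous in $\mathbf c$ and the interpretation. Hence $\mu$ is the supremum of its finite iterates from $\mathbf 0$, and is lower semicontinuous.

For upper semicontinuity at $\mathbf c$, let $\mathcal F_0$ contain the connectives of $Q$. Let $A$ contain the entries of $\mathbf c$ and $\mu(\mathbf c)$, and the values under $\mu(\mathbf c)$ of all subformulas of bodies in $Q[\mathbf c]$. Take $s$ for an $\varepsilon$ smaller than all distances between distinct points of $A$, so that $s$ is monotone.

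The tuples $\mathbf c'\le s(\mathbf c)$ form a neighbourhood of $\mathbf c$. For such $\mathbf c'$, structural induction shows that a subformula with value $a$ under $\mathbf c$ and $\mu(\mathbf c)$ has value at most $s(a)$ under $\mathbf c'$ and $s\circ\mu(\mathbf c)$. So $s\circ\mu(\mathbf c)$ is a model of $Q[\mathbf c']$, and $\mu(\mathbf c')\le\mu(\mathbf c)+\varepsilon$. ∎

*Example 3.* Suppose $f(\mathbf x)\le\min_i x_i$ for all $f\in\mathcal F$, as is the case for t-norms. Then $\mathcal F$ has slack. Choose the values $s(a)$ in increasing order of $a$, close enough to $a$ to make $s$ monotone. If some $a_i\le a_0$, condition 2 holds because $f(s(a_1),\dots,s(a_m))\le s(a_i)\le s(a_0)$. Otherwise all $s(a_i)$ are chosen after $s(a_0)>a_0$, and continuity ensures the condition once they are close enough to the $a_i$. This recovers the existence theorem of [12].

### 5.2 Irreducible Families

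For irreducible families we can fix the negator, use any $V'$, and replace slack by a scale. We first show how to turn a jump into an unsolvable equation.

A monotone map $g$ on $[0,1]$ *jumps at* $c<1$ iff there are $a<b$ such that $g$ takes no value in $(a,b)$, $g(x)\ge b$ for $x>c$, and $g(x)\le a$ whenever $x<c$ or $x=0$. Put $e:=\sup\{x\mid{\sim}x=1\}$.

**Lemma 3.** *Let $\mathcal F$ be irreducible, let $e<1$, and let $g$ jump at $c$. Then there are polynomials $u,v$ such that $y=g(u({\sim}v(y)))$ has no solution.*

*Proof.* Let $v$ spread $a<b$ over $e$. Then ${\sim}v(a)=1>{\sim}v(b)$. Let $u$ spread ${\sim}v(b)<1$ over $c$.

A solution $y$ is a value of $g$, so $y\notin(a,b)$. If $y\le a$, then $u({\sim}v(y))=u(1)>c$, whence $y\ge b$. If $y\ge b$, then $u({\sim}v(y))\le u({\sim}v(b))$, so this value is below $c$ or equal to $0$, whence $y\le a$. ∎

**Theorem 2.** *For a language with an irreducible family $\mathcal F$ of continuous connectives, the following are equivalent.*

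1. *The language is total.*
2. *Every program with at most three rules has a stable model.*
3. *${\sim}$ is continuous and no polynomial of $\mathcal F$ is a booster.*
4. *${\sim}$ is continuous and there is a scale for which all $f\in\mathcal F$ are non-expansive.*

*Proof.* (1)⇒(2) is trivial, and (3)⇒(4) follows from Lemmas 1 and 2(a). For (4)⇒(1), the translations $\tau_r$ with small $r>0$ show that $\mathcal F$ has slack. Theorem 1 then gives stable models, even for programs with arbitrary real constants.

It remains to prove (2)⇒(3). If $e=1$, then ${\sim}$ has no fixpoint and $p\gets{\sim}p$ has no stable model. So $e<1$.

Suppose that a polynomial $t$ has $t(0)=0$ and $t(x_0)>x_0$. The set $Z:=\{y\mid t(y)\le y\}$ is closed and contains $0$ and $1$. Let $a$ be its largest element below $x_0$, and let $b:=t(x_0)$. By monotonicity of $t$, the set $Z$ does not meet $(a,b)$. Therefore

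$$g(x):=\min\{y\in Z\mid y\ge x\}$$

jumps at $a$. With $u,v$ from Lemma 3, consider

$$p\gets t(p),\qquad p\gets u({\sim}q),\qquad q\gets v(p).$$

A stable model $I$ has $I(p)=g(u({\sim}I(q)))$ and $I(q)=v(I(p))$, contradicting that lemma.

Suppose next that ${\sim}$ is discontinuous. Then it takes no value in some interval $(\alpha,\beta)$ with $0\le\alpha<\beta\le1$. Let $z:=\sup\{x\mid{\sim}x\ge\beta\}$.

*Case $z<1$.* Let $u$ spread $\alpha<\beta$ over $z$. A stable model of $p\gets u({\sim}p)$ gives a solution of $x=u({\sim}x)$. If ${\sim}x\ge\beta$, then $x>z$, so ${\sim}x\le\alpha$. If ${\sim}x\le\alpha$, then $x<z$ or $x=0$, so ${\sim}x\ge\beta$. Both are impossible.

*Case $z=1$.* Now $g(x):={\sim}{\sim}x$ equals $0$ if ${\sim}x=1$, and is at least $\beta$ otherwise. So $g$ jumps at $e$. With $u,v$ from Lemma 3, consider

$$r\gets u({\sim}q),\qquad p\gets{\sim}r,\qquad q\gets v({\sim}p).$$

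For a stable model $I$, the value $y={\sim}I(p)$ solves the equation of that lemma, a contradiction. ∎

Irreducibility cannot be dropped. Let $*$ be a continuous t-norm with $x*x<x$ and $z*z=z$ for some $x<z<1$, such as a suitable ordinal sum. By Example 3, $\{*\}$ is total for every continuous negator. However, $y\mapsto y*y$ maps $[x,z]$ onto a strictly larger interval, so $*$ is not non-expansive for any scale.

## 6 Characterizations: Small Contradictions

### 6.1 The Negators

We will repeatedly use the following observation. Suppose that a template with one placeholder has degrees of inconsistency only in $\{0\}\cup[\varepsilon,1]$, where $\varepsilon>0$, and that both kinds of degree occur. Then the language is not gradual. Indeed, two constants of different kinds can be joined by a finite sequence in $V'$ with arbitrarily small steps, and some step changes the kind.

**Lemma 4.** *In a gradual language, $\dot\neg$ is continuous. Moreover, let $Q$ be a template with one placeholder and no strong negation, and let $g(c)$ be the well-founded lower bound of an atom $p$ in $Q[c]$. If $a<b$ and $g$ takes both a value $\le a$ and a value $\ge b$, then $g$ takes a value in $(a,b)$.*

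*Proof.* If $\dot\neg$ is discontinuous, it takes no value in some interval $(\alpha,\beta)\subseteq[0,1]$. Choose $d\in V'\cap(\alpha,\beta)$. The program $\{p\gets d,\ \neg p\gets c\}$ has degree $0$ or at least $d-\alpha$. The first case occurs for $c=0$ and the second for $c=1$, contradicting graduality.

Suppose now that $g$ takes no value in $(a,b)$. Since $\dot\neg$ is continuous, there is a $d\in V'$ with $a<\dot\neg d<b$. Add the rule $\neg p\gets d$ to $Q$. No body mentions $\neg p$, so the bounds of all other literals are unchanged. The lower bound of $\neg p$ is $d$, and that of every other negative literal is $0$. The degree of inconsistency is thus $0$ if $g(c)\le a$, and at least $b-\dot\neg d$ if $g(c)\ge b$. This again contradicts graduality. ∎

For the well-founded fixpoint, boosters that pass through negation matter as well. A *mixed polynomial* is built like a polynomial, except that ${\sim}$ may be applied to subterms, provided every occurrence of the variable lies under an even number of negations. Mixed polynomials are monotone.

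**Lemma 5.** *In a gradual language, no mixed polynomial is a booster.*

*Proof.* Suppose that a mixed polynomial $h$ has $h(0)=0$ and $h(x_0)>x_0$. Use an atom $p$ as its variable. Translate each subterm occurrence $\psi$ into a body $\psi^\circ$ as follows. Keep $p$, constants, and connectives. Put $({\sim}\psi)^\circ:={\sim}q_\psi$, where $q_\psi$ is a fresh atom with the single rule $q_\psi\gets\psi^\circ$. Let $Q[c]$ consist of these rules together with

$$p\gets c,\qquad p\gets h^\circ .$$

Let $(L,U)$ be the well-founded fixpoint of $Q[c]$, and put $x=L(p)$. We claim that $\psi^\circ$ evaluates to $\psi(x)$ under $(L,U)$ if $\psi$ lies under an even number of negations, and under $(U,L)$ otherwise. This follows by structural induction. The variable occurs only in the even case, constants and connectives are immediate, and negations are handled by the equations in (1).

Consequently $x=\max(c,h(x))$. In particular $h(x)\le x$, so $x\notin(x_0,h(x_0))$. For $c=1$ we have $x=1$.

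For $c=0$, put $I(p):=0$ and $I(q_\psi):=\psi(0)$, and give all negative literals the value $0$. The only atom occurring without ${\sim}$ in a body is $p$. Hence $T(\mathbf 0,I)=T(I,I)=I$, and $I$ is stable. By (1), $x=0$. This contradicts Lemma 4. ∎

**Theorem 3.** *In every gradual language, $\dot\neg$ is continuous and ${\sim}$ is an involution.*

*Proof.* The first claim is part of Lemma 4. In $\{q\gets c,\ p\gets{\sim}q\}$, the lower bound of $p$ is ${\sim}c$. By Lemma 4, the range of ${\sim}$ is dense. Being antimonotone, ${\sim}$ is therefore continuous and onto.

Lemma 5, applied to ${\sim}{\sim}x$, gives ${\sim}{\sim}x\le x$ for all $x$. Every $y$ has the form ${\sim}x$, and then ${\sim}{\sim}y={\sim}({\sim}{\sim}x)\ge{\sim}x=y$. ∎

The programs used in this proof contain no connectives. The next example shows that the failure occurs for smooth negators too.

*Example 4.* Let ${\sim}x=1-x^2$, let $\dot\neg$ be standard, and consider

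$$p\gets c,\qquad p\gets{\sim}q,\qquad q\gets{\sim}p,\qquad\neg p\gets0.3 .$$

Here ${\sim}{\sim}x-x=x(1-x)(x^2+x-1)$. So $L(p)=c$ for $c\le(\sqrt5-1)/2$, and $L(p)=1$ for larger $c$. At this threshold, the degree of inconsistency jumps from $0$ to $0.3$.

### 6.2 Irreducible Families

Every involutive negator is a rescaled standard negator [17]. We now show that, for gradual languages with irreducible families, one scale serves both the negator and the connectives.

**Theorem 4.** *For a language with an irreducible family $\mathcal F$ of continuous connectives, the following are equivalent.*

1. *The language is gradual.*
2. *$\dot\neg$ is continuous, and for every template $P$ the well-founded fixpoint of $P[\mathbf c]$ is uniformly continuous in $\mathbf c$.*
3. *$\dot\neg$ is continuous, and there is a scale $\varphi\colon[0,1]\to[0,1]$ with $\varphi({\sim}x)=1-\varphi(x)$ for which all $f\in\mathcal F$ are non-expansive.*

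*In that case, the well-founded fixpoint is $1$-Lipschitz in the constants for the distance $|\varphi(x)-\varphi(y)|$, extended to tuples by taking maxima.*

*Proof.* **(3)⇒(2).** Measure distances as in the last sentence of the theorem. Then ${\sim}$ is an isometry, and connectives, suprema, and infima are non-expansive. Let $\mathbf c,\mathbf c'$ be within distance $r$, and let $T,T'$ and $\Gamma,\Gamma'$ be the operators of the two programs.

If $I,I'$ are within $r$, then so are corresponding iterates of $T(\cdot,I)$ and $T'(\cdot,I')$ from $\mathbf 0$. Hence so are $\Gamma(I)$ and $\Gamma'(I')$. By transfinite induction, the two well-founded constructions stay within $r$ at every stage. This proves the Lipschitz bound, and (2) follows since $\varphi$ and $\varphi^{-1}$ are uniformly continuous.

**(2)⇒(1).** Under (2), $\mathrm{inc}(P[\mathbf c])$ is uniformly continuous in $\mathbf c$.

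**(1)⇒(3).** By Theorem 3, $\dot\neg$ is continuous and ${\sim}$ is a continuous involution. Let $\mathcal G$ consist of all $f\in\mathcal F$ and their duals $f^d(\mathbf x):={\sim}f({\sim}\mathbf x)$. This family is irreducible. Its polynomials are mixed polynomials of $\mathcal F$, so by Lemma 5 none is a booster. Lemmas 1 and 2(a) give a scale for which $\mathcal G$ is non-expansive.

This scale need not respect ${\sim}$, so we use it to build a symmetric sequence of shifts. Write $\rho_n$ for its translation $\tau_{1/n}$. For each $x$, the set $\{z\mid{\sim}x\le\rho_n({\sim}z)\}$ is closed, downward closed, and contains $x$. Let $\rho_n'(x)$ be its maximum. Then $\rho_n'$ is monotone, $\rho_n'(x)\ge x$, and

$$z\le\rho_n'(x)\iff{\sim}x\le\rho_n({\sim}z). \tag{5}$$

For $f\in\mathcal F$ and $\mathbf z=\rho_n'(\mathbf x)$, we have

$${\sim}f(\mathbf x)=f^d({\sim}\mathbf x)\le f^d(\rho_n({\sim}\mathbf z))\le\rho_n(f^d({\sim}\mathbf z))=\rho_n({\sim}f(\mathbf z)).$$

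By (5), $f(\mathbf z)\le\rho_n'(f(\mathbf x))$. Thus $\rho_n'$ and $s_n:=\rho_n\circ\rho_n'$ are shifts for $\mathcal F$.

The sequence $(s_n)$ is fine. First, $s_n^k(0)\ge\rho_n^k(0)\to1$ as $k\to\infty$. Second, let $x<z<y$. For large $n$ we have $\rho_n({\sim}z)<{\sim}x$ and $\rho_n(z)<y$. Then $\rho_n'(x)<z$ by (5), and so $s_n(x)<y$.

Finally, suppose $y\le s_n(x)$, and put $z:=\rho_n'(x)$. Then $y\le\rho_n(z)$, which by (5) means ${\sim}z\le\rho_n'({\sim}y)$. Therefore

$${\sim}x\le\rho_n({\sim}z)\le s_n({\sim}y).$$

Lemma 2(b) now provides the scale in (3). ∎

## 7 Consequences for Common Connectives

Although the two properties concern different semantics, the characterizations relate them.

**Corollary 1.** *A gradual language with an irreducible family is total. Its family contains no t-norm other than $\min$ and no t-conorm other than $\max$.*

*Proof.* Totality follows from Theorems 4 and 2. For a t-norm $*$, non-expansiveness gives $\varphi(1)-\varphi(x*x)\le\varphi(1)-\varphi(x)$. So $*$ is idempotent and equals $\min$. The argument for t-conorms is dual. ∎

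When common connectives are present, they determine the scale, and the criteria become explicit.

**Corollary 2.** *Let $\mathcal F$ contain $\otimes$ and the mean. The language is total iff ${\sim}$ is continuous and every $f\in\mathcal F$ satisfies*

$$f\bigl(\lambda\mathbf x+(1-\lambda)\mathbf 1\bigr)\le\lambda f(\mathbf x)+1-\lambda\qquad\text{for all }\mathbf x\text{ and all }\lambda\in(0,1]. \tag{6}$$

*Proof.* Theorem 2 applies by Example 2. Condition (6) is non-expansiveness for the scale $-\log(1-x)$, which proves sufficiency.

Conversely, take any scale for which $\mathcal F$ is non-expansive, and put $\theta(u):=1-\tau_r(1-u)$. This function is continuous, with $\theta(0)=0$. Non-expansiveness of the mean makes $\theta$ convex, so $\theta(u)+\theta(w)\le\theta(u+w)$ for $u+w\le1$. Non-expansiveness of $\otimes$ gives the reverse inequality. Hence $\theta$ is linear, that is, $\tau_r(x)=\lambda x+1-\lambda$ with $\lambda=1-\tau_r(0)$. As $r$ varies, $\lambda$ takes every value in $(0,1]$. ∎

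Thus, for a continuous negator, there is a *largest* total family of continuous connectives containing $\otimes$ and the mean. It includes $\min$ and every convex connective, such as $\max$ and weighted means. It also includes the product, for which the two sides of (6) differ by $\lambda(1-\lambda)(1-x_1)(1-x_2)\ge0$. The Gödel, product, and Łukasiewicz t-norms can therefore be combined freely with means.

This is not true of all continuous t-norms. The t-norm $\sqrt{\max(0,x_1^2+x_2^2-1)}$ is total on its own, but violates (6) at $\mathbf x=(0.6,0.8)$ and $\lambda=1/2$.

**Corollary 3.** *Let $\mathcal F$ contain the mean and the Łukasiewicz weights, let ${\sim}$ be standard, and let $\dot\neg$ be continuous. The language is gradual iff every connective is $1$-Lipschitz for the maximum norm.*

*Proof.* It suffices to show that a scale $\varphi$ as in Theorem 4(3) is the identity. Non-expansiveness of the weights, together with continuity, gives

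$$\varphi(y-d)-\varphi(x-d)\le\varphi(y)-\varphi(x)\qquad\text{for }0\le d\le x\le y\le1. \tag{7}$$

Reflecting both intervals and using $\varphi(1-x)=1-\varphi(x)$ gives the reverse inequality. So $\varphi$ is additive, and hence the identity. ∎

For other involutions, a non-trivial scale is needed, and it may not exist.

*Example 5.* Let $\mathcal F$ consist of the mean and the Łukasiewicz weights, and let $\dot\neg$ be continuous. The Sugeno negators ${\sim}x=(1-x)/(1+\gamma x)$ with $\gamma>-1$ are all involutions. The language is gradual iff $\gamma\le0$.

The case $\gamma=0$ is covered by Corollary 3. For $\gamma<0$, the scale $\varphi(x)=\log(1+\gamma x)/\log(1+\gamma)$ satisfies $\varphi({\sim}x)=1-\varphi(x)$. The relation $\varphi(y)\le\varphi(x)+r$ reads $y\le\kappa x+(1-\kappa)/|\gamma|$ with $\kappa=(1+\gamma)^r\le1$, and both the mean and the weights preserve it.

Conversely, any scale as in Theorem 4(3) satisfies (7), so $\varphi(1/2)\le1/2\le\varphi({\sim}(1/2))$. Hence ${\sim}(1/2)\ge1/2$, which excludes $\gamma>0$.

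## 8 Discussion

The closest work on totality is that of Madrid and Ojeda-Aciego [12], and the use of Brouwer's theorem in Theorem 1 follows their approach. Cornejo et al. [3] give sufficient conditions, based on continuity, for multi-adjoint programs over convex compact sets. Example 1 shows that continuity alone cannot suffice once arbitrary monotone connectives may occur in positive cycles. Theorems 1 and 2 identify what else is needed on $[0,1]$. Degrees of inconsistency have been studied for fuzzy answer sets in [11], and the fuzzy well-founded semantics goes back to Loyer and Straccia [10].

Non-expansive aggregation functions are known as *kernel* operators [9], and the sensitivity of individual fuzzy connectives was studied by Nguyen et al. [14]. That non-expansiveness survives fixpoint iteration is a standard argument. Our contribution is the converse for irreducible families, in which the scale is recovered from the behaviour of programs. Hölder's theorem and its extensions [5,13] obtain comparable rigidity for groups of homeomorphisms. Section 4 deals instead with non-invertible maps of several arguments, and the shifts that it counts need not be expressible in the language.

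Theorem 3 shows that the non-involutive weak negations admitted in [8] have a cost. The semantics remains well defined, but for some template, arbitrarily small changes to a consistent instance produce a contradiction of fixed size. The accompanying condition on $\dot\neg$ depends on our choice of measure in Definition 1.

Several cases remain open. For families that are not irreducible, we have only necessary conditions for graduality (Lemma 5 and Theorem 3) and a sufficient one, since (3)⇒(1) in Theorem 4 does not use irreducibility. For such families, Theorem 1 also leaves open totality for a single fixed negator. We have not treated discontinuous connectives, or lattices of truth values other than $[0,1]$.
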